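# How Often Must The SVD Of Asynchronous Data Streams Be Recomputed?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Correlations among $m$ data streams can be monitored by computing a Singular Value Decomposition (SVD) and reusing it until it goes stale. Guha, Gunopulos and Koudas state a bound of $O(m/\epsilon)$ recomputations per window for synchronous streams, and leave the asynchronous case to unspecified restrictions.

We determine how often a $(1+\epsilon)$-approximate answer must change when each matrix entry is reported at most once, in arbitrary order, and the answer must be valid after every report. We count changes per doubling of the squared Frobenius norm, assuming $\sigma_1\ge(1+\gamma)\sigma_2$, with $\gamma=0$ allowed. For $\epsilon$, $\gamma$ and $1/m$ below an absolute constant, the worst case for the top singular value is
$$\Theta\left(\frac m\epsilon\cdot\frac{\log(2+\gamma L)}{\gamma+1/L}\right),\qquad L=\min\{1/\epsilon,\sqrt m\}.$$
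The same bound holds with the stable rank in place of $m$. We also find the exact order for the top singular vector, which has no logarithm. The lower bounds hold even when the stream is known in advance. Deterministic online rules match them, using constant work per report outside their calls to an exact SVD.

**Categories and Subject Descriptors:** F.2.1 [Analysis of Algorithms]: Computations on matrices

**Keywords:** Singular Value Decomposition, Asynchronous Streams, Lower Bounds

## 1. INTRODUCTION

Measurements from routers or sensors seldom reach a monitoring station in step. Each reading is taken once, but it may be buffered and delayed. The station therefore sees a matrix, with one row per stream and one column per time of observation, whose entries fill in irregularly. The top singular vector of this matrix describes the strongest linear correlation, and the top singular value $\sigma_1$ measures its strength.

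An SVD after every reading is expensive. Algorithm StreamSVD of Guha, Gunopulos and Koudas [3] recomputes only occasionally, and reports the same answer in between. Its time depends on the number of recomputations. In a sliding window so does its space, since each recomputation opens a new block. Lemma 6 of [3] states that synchronous streams produce $O(m/\epsilon)$ blocks. The authors add that an asynchronous analogue holds under restrictions which they do not describe.

In this paper we ask how far any rule for scheduling recomputations can go. Some restriction is needed, because a single entry could otherwise be raised and lowered forever. We impose the one that pure delay suggests: no entry is reported twice. For $m\ge1/\epsilon^2$ and small $\epsilon,\gamma$, the counts per doubling of the squared Frobenius norm are as follows. The first line is elementary, and the other two are cases of Theorems 1 and 2.

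| Arrivals | Top singular value | Top singular vector |
|---|---|---|
| Whole columns | $O(\epsilon^{-1}\log m)$ | $O(\epsilon^{-1}\log m)$ |
| Single entries, no gap | $\Theta(m/\epsilon^2)$ | $\Theta(m/\epsilon^2)$ |
| Single entries, gap $\gamma\ge2\epsilon$ | $\Theta\big(\frac{m}{\gamma\epsilon}\log\frac\gamma\epsilon\big)$ | $\Theta\big(\frac m{\gamma\epsilon}\big)$ |

A constant gap thus gives $O(m/\epsilon)$ for the direction of the strongest correlation, but not for its strength.

## 2. BACKGROUND AND DEFINITIONS

### 2.1 Stream Model

A tuple $(i,t,\Delta)$ sets entry $(i,t)$ of an initially zero matrix with $m$ rows to the real number $\Delta$. All our streams are *write-once*: no position occurs twice. Let $A_\tau$ be the matrix at *step* $\tau$, that is, after $\tau$ tuples. For $\tau\le\tau'$,
$$\|A_{\tau'}-A_\tau\|_F^2=\|A_{\tau'}\|_F^2-\|A_\tau\|_F^2.\tag{1}$$
We write $\|\cdot\|$ for Euclidean and operator norms, $\langle A,B\rangle=\operatorname{tr}A^TB$, and $|A|$ for the entrywise absolute value.

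**DEFINITION 1 (PHASES).** *A phase is an interval of steps in which $\|A_\tau\|_F^2$ is positive and at most doubles. It is an $(r,\gamma)$-phase if all its matrices satisfy $\|A\|_F^2\le r\sigma_1^2$ and $\sigma_1\ge(1+\gamma)\sigma_2$.*

Here $r$ bounds the stable rank, and every phase is an $(m,0)$-phase. A stream of polynomially bounded integers with $n\ge m$ columns splits into $O(\log n)$ phases.

### 2.2 Recomputations and SVD

**DEFINITION 2 (VALID ANSWERS).** *A number $x$ is valid for $A$ if $\sigma_1/(1+\epsilon)\le x\le(1+\epsilon)\sigma_1$. A unit vector $u$ is valid if $\sigma_1\le(1+\epsilon)\|u^TA\|$.*

The condition on $u$ is the one in Lemma 2 of [3]. A phase *needs* $N$ changes if every sequence of valid answers, one per step, changes at least $N$ times. This bounds from below the SVD calls of any algorithm that keeps its answer between calls.

Throughout, $c_0$ is a sufficiently small absolute constant, $0<\epsilon\le c_0$, $0\le\gamma\le c_0$, and $r,m\ge1/c_0$ are integers.

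**THEOREM 1 (SINGULAR VALUE).** *Let $L=\min\{1/\epsilon,\sqrt r\}$. The largest number of changes that an $(r,\gamma)$-phase of a write-once stream needs for a valid number is*
$$\Theta\left(\frac r\epsilon\cdot\frac{\log(2+\gamma L)}{\gamma+1/L}\right).$$
*The upper bound holds for any number of rows and columns. The lower bound uses $r$ rows and $\operatorname{poly}(r/\epsilon)$ columns.*

**THEOREM 2 (SINGULAR VECTOR).** *Let $\eta=\sqrt{\epsilon(\epsilon+\gamma)}$. The largest number of changes that an $(m,\gamma)$-phase of a write-once stream with $m$ rows needs for a valid vector is*
$$\Theta\big(\min\{m/\eta^2,\ m^{3/2}/\eta\}\big).$$

Section 3 proves the lower bounds and Section 4 the upper bounds. We use two perturbation estimates. The first is a standard bound of Wedin's type [8].

**LEMMA 1.** *Let $\sigma,u,v$ be a top singular triple of $A$, let $W=uv^T$, and suppose $\sigma_1(A)-\sigma_2(A)\ge g\ge0$. Define $\sigma',W'$ likewise for $A+B$. Then*
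$$0\le\sigma'-\sigma-\langle B,W\rangle\le\min\{2\|B\|_F,\ \|B\|_F^2/(2g)\}.$$
*If $A+B$ also has gap at least $g$, then $\|W'-W\|_F\le\|B\|_F/g$. Division by zero gives $+\infty$.*

PROOF. For unit vectors $x,y$ put $\xi=x^Tu$ and $\zeta=y^Tv$. Then
$$x^TAy\le\sigma\xi\zeta+\sigma_2\sqrt{(1-\xi^2)(1-\zeta^2)}\le\sigma-g(1-\xi\zeta)=\sigma-\tfrac g2\|xy^T-W\|_F^2.$$
With $\delta=\|W'-W\|_F\le2$, this gives
$$\sigma'\le\sigma+\langle B,W\rangle+\delta\|B\|_F-g\delta^2/2.$$
Also $\sigma'\ge\langle A+B,W\rangle$, so the first claim follows. If $A+B$ has gap at least $g$, the first display applied to it gives $\sigma'\ge\sigma+\langle B,W\rangle+g\delta^2/2$. Hence $g\delta^2\le\delta\|B\|_F$. ∎

**LEMMA 2.** *Suppose the tuple $(i,t,\Delta)$ turns $A$ into $A'$. Let $\rho_i,\kappa_t$ be the norms of row $i$ and column $t$ of $A'$. Then*
$$\|A'A'^T-AA^T\|_F\le2|\Delta|\kappa_t,\qquad|\sigma_1(A')^3-\sigma_1(A)^3|\le3|\Delta|\rho_i\kappa_t.$$

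PROOF. Row and column norms never decrease. If column $t$ changes from $y$ to $y'$, then $AA^T$ changes by $\Delta(e_iy'^T+ye_i^T)$. This proves the first bound.

Let $\sigma_+\ge\sigma_-$ be the two top singular values, and let $u,v$ be singular vectors for $\sigma_+$. Then $|u_i|\le\rho_i/\sigma_+$ and $|v_t|\le\kappa_t/\sigma_+$, so
$$\sigma_+-\sigma_-\le|\Delta u_iv_t|\le|\Delta|\rho_i\kappa_t/\sigma_+^2.$$
Finally, $\sigma_+^3-\sigma_-^3\le3\sigma_+^2(\sigma_+-\sigma_-)$. ∎

### 2.3 Earlier Bounds on Recomputation

StreamSVD recomputes with probability about $|\Delta|/(\epsilon\sigma_1)$. On a window holding one stream of $n\ge\epsilon^{-2}$ ones, this creates about $\sqrt n/\epsilon$ blocks. So the rule as printed in [3] does not itself give a bound independent of $n$.

If answers are required only after whole columns, then $\|u^TA\|$ is nondecreasing for every $u$. It suffices to recompute when $\sigma_1$ grows by a factor $1+\epsilon$, which gives the first line of the table. This is the usual bound on the *flip number* of a monotone function, a notion due to Ben-Eliezer et al. [1]. In their language, Theorem 1 determines the flip number per phase of the operator norm on write-once streams.

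The closest recent work is by Woodruff and Zhou [9]. They bound the total movement of an approximate rank-$k$ subspace, under Frobenius error, when whole vectors arrive. For entry updates their bound is linear in the number of updates. Krauthgamer and Sapir [5] control checkpoints for Schatten norms in sliding windows, again for whole vectors. Zhang et al. [10] and Staykov [7] give rules for restarting an SVD based on reconstruction error.

For write-once streams, the triangle inequality and (1) give $O(r/\epsilon^2)$ changes per phase. We know of no better earlier upper bound, and of no earlier lower bound beyond those from monotone growth.

Two of our tools are borrowed. The block identity in Lemma 3 is the one behind the 2-lifts of Bilu and Linial [2]. The logarithm in Theorem 1 comes from adapting the dyadic proof of the Rademacher–Menshov inequality, and the Hilbert matrix example for its sharpness (see [4]). Price and Xun [6] use a related dyadic argument to analyze Oja's algorithm.

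## 3. HARD STREAMS

Two steps *conflict* if no answer is valid at both. We construct many conflicts in disjoint time intervals. Each forces a change. For a randomized algorithm that is valid with probability $2/3$ at each step, each forces a change with probability at least $1/3$.

### 3.1 Simulating Erasures

A write-once stream cannot withdraw an entry. It can, however, move the entry's effect to a lower part of the spectrum.

A *script* starts from a matrix $Z$. Each operation either writes a value in a position that is zero in $Z$ and has never been written, or erases a written value. Let $X$ hold the *live* values, those written and not yet erased.

**LEMMA 3.** *Assign any sign $s$ to each position written by a script. There is a write-once stream, using two tuples per operation after initialization, whose matrix after each operation is $\operatorname{diag}(Z+X,\,Y)$ up to fixed orthogonal changes of basis. At a position with value $\Delta$, the entry of $Y$ is $0$ before the write, $s\Delta$ while the value is live, and $2s\Delta$ after its erasure. All other entries of $Y$ are zero.*

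PROOF. Use
$$A=\begin{pmatrix}P&Q\\Q&P\end{pmatrix},$$
and begin by reporting the nonzero entries of $P=Q=Z/2$. If $s=1$, write by putting $\Delta$ in $P$, and erase by putting $-\Delta$ in $Q$. If $s=-1$, exchange the roles of $P$ and $Q$. Then $P+Q=Z+X$ and $P-Q=Y$. Multiplying $A$ on both sides by matrices of the form $\frac1{\sqrt2}\begin{pmatrix}I&I\\I&-I\end{pmatrix}$ gives $\operatorname{diag}(P+Q,P-Q)$. ∎

### 3.2 Sweeps and Probes

We keep the top singular vector near one coordinate, the current *hub*. A *sweep* tilts the vector toward each of many other coordinates in turn. A *probe* is a briefly live entry that couples the hub to that coordinate.

Take reals $a,\theta>0$ and $\alpha\ge0$, integer powers of two $1\le K\le d\le m/4$, and an even integer $p\ge2$, such that
$$\max\{a,\ d\alpha^2,\ dp^2\theta^2\}\le\frac1{200},\qquad\max\{\alpha\sqrt K,\ \theta\}\le\frac a{16}.\tag{2}$$

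The rows of $Z$ form $\lfloor m/(4d)\rfloor$ groups, each with $d$ *hubs* and $d$ *satellites*. The satellites of a group are split into *runs* of length $K$. Number the hubs $1,\dots,M$, where $m/8\le M\le m/4$. Lemma 3 uses $4M$ streams, and any others remain zero. There are four kinds of columns in $Z$.

- **Sweep columns.** Each run has $K$ columns supported on it, given by $z_j[i]=\dfrac1{\pi(i-j+1/2)}$ for $1\le i,j\le K$.
- **Probe columns.** Each hub $h$ has $p$ columns equal to $e_h/\sqrt p$.
- **Marker columns.** These are $n_0$ zero columns, where $n_0$ is the power of two in $[16m,32m)$.
- **Filler columns.** These at most $M$ columns make $ZZ^T=I$.

The fillers exist because $\sum_jz_jz_j^T\preceq I$. Indeed, up to a common factor of modulus one, $z_j[i]$ is the inner product of $e^{\sqrt{-1}\,i\omega}$ and $e^{\sqrt{-1}(j-1/2)\omega}$ under the uniform probability measure on $[0,2\pi]$. Both families are orthonormal, so Bessel's inequality applies.

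The script first writes $\sqrt{a/n_0}$ in the row of hub 1 in every marker column. It then does the following for $h=1,\dots,M$.

1. **Visit.** Process each run in the group of $h$ as follows. For $i=1,\dots,K$:
   - write $\alpha$ in row $h$ of column $z_i$;
   - for $k=1,\dots,p$, write $(-1)^k\theta\sqrt p$ at satellite $i$ in the $k$-th probe column of $h$, and erase it at once.

   At the end of the run, erase its $K$ values $\alpha$.
2. **Handover** (if $h<M$). Write $\sqrt{a/n_0}$ in row $h+1$ of every marker column. Then erase the marker values in row $h$.

Put $H=(Z+X)(Z+X)^T-I$. During a visit, with no probe live,
$$H=\beta e_he_h^T+e_hy^T+ye_h^T.\tag{3}$$
Here $y\perp e_h$ is $\alpha$ times the sum of those $z_j$ whose columns hold a live value. Thus $\|y\|\le\alpha\sqrt K\le a/16$ and $a\le\beta\le a+K\alpha^2\le a+a^2/256$. A live probe at satellite $i$ adds
$$\pm\theta(e_he_i^T+e_ie_h^T)+p\theta^2e_ie_i^T,\tag{4}$$
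where $p\theta^2\le\theta\le a/16$ by (2).

**LEMMA 4.** *The signs in Lemma 3 can be chosen so that $\|Y\|\le1$ after every operation. With this choice, the steps from the start of the first visit onward form an $(m,a/5)$-phase.*

PROOF. Sign the $M\times n_0$ marker positions by $M$ rows of a Hadamard matrix. In each group, the sweep positions form a $d\times d$ array, and the probe positions form one such array for each $k\le p$. Sign each array by a Hadamard matrix of order $d$.

If everything were written and erased, the marker, sweep and probe parts of $Y$ would have norms $2\sqrt a$, $2\alpha\sqrt d$ and $2p\theta\sqrt d$. Each is at most $2/\sqrt{200}$.

Let hub $h$ own the written positions in its row and in its probe columns. The squares of their values sum to at most $3/200$. Hubs whose values have all been erased contribute submatrices of the three parts above. At most two other hubs have any position written. Bounding their contribution by its Frobenius norm,
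$$\|Y\|\le\frac{6+2\sqrt6}{\sqrt{200}}<1.$$

Next, $\lambda_1(H)\ge a$ and $\lambda_2(H)\le a/4$ after every operation. During a visit this follows from (3) and (4), by restricting $H$ to $e_h$ and to $e_h^\perp$. During a handover, the nonzero block of $H$ is, up to order,
$$a\begin{pmatrix}1&\phi\\\phi&\phi\end{pmatrix},\qquad0\le\phi\le1.$$
Its top eigenvalue is at least $a$ and its determinant is at most $a^2/4$.

We must also check the step between the two tuples of an operation. A column of $A$ has squared norm at most half that of the corresponding column of $Z$, plus twice the sum of the squared values written there. By (2), this is at most $1$ for sweep columns, $1/p$ for probe columns, and $ma/n_0$ for marker columns. By Lemma 2, one tuple moves $AA^T$ by at most $2\alpha$, $2\theta$ or $2a\sqrt m/n_0$, respectively. Each is at most $a/8$. Weyl's inequality now gives, at every step,
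$$\frac{\sigma_1^2}{\sigma_2^2}\ge\frac{1+7a/8}{1+3a/8}\ge1+0.49a>(1+a/5)^2.$$

Finally, $\|A\|_F^2=\|Z\|_F^2=2M$ before the script, and the script adds at most $12M/200$. ∎

**The Singular Value case.** We prove the lower bound of Theorem 1, with $m=r$. Let $a$ be the smallest number of the form $2^{-j}$ that is at least $\max\{5\gamma,2^{14}/L\}$. For small $c_0$ we have $a\le1/200$. Let $K\ge1$ be the largest power of two not exceeding $aL/2^{14}$, and set
$$d=\frac K{a^2},\qquad\alpha=\frac a{16\sqrt K},\qquad\theta=\frac{256\,\epsilon\sqrt K}{\ln(K+1)}.$$
Let $p$ be the largest even integer not exceeding
$$p_0=\frac1{\theta\sqrt{200d}}=\frac{a\ln(K+1)}{256\sqrt{200}\,\epsilon K}.$$
Since $\epsilon K\le a/2^{14}$, we have $p_0>3$. Consequently $\theta\le1/(3\sqrt{200d})\le a/16$. Also $d\le L^2/2^{28}\le m/4$ and $d\alpha^2=1/256$. So (2) holds, and Lemma 4 gives an $(r,\gamma)$-phase.

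Consider a positive probe at a satellite with index $i\ge K/2$ in its run. Just before the probe, $H$ has the form (3), with
$$y_i=\frac\alpha\pi\sum_{j=1}^i\frac1{i-j+1/2}\ge\frac\alpha\pi\ln(2i+1)\ge\frac\alpha\pi\ln(K+1).$$
The top eigenvalue $\lambda$ of $H$ satisfies $\lambda^2=\beta\lambda+\|y\|^2$ and lies in $[a,1.1a]$. Its eigenvector is $\lambda e_h+y$. Testing (4) on this vector shows that the probe raises the top eigenvalue by at least
$$\frac{2\theta\lambda y_i}{\lambda^2+\|y\|^2}\ge\frac{\theta y_i}a\ge\frac{16\epsilon}\pi>5\epsilon.$$
Because $\|Y\|\le1$, we have $\sigma_1^2=1+\lambda_1(H)$ at both steps, and this is at most $1.01$ before the probe. Hence $\sigma_1^2$ grows by a factor of at least $1+4.9\epsilon>(1+\epsilon)^4$. The two steps conflict.

The number of these conflicts is at least
$$M\cdot\frac d2\cdot\frac p2=\Omega\left(\frac{r\ln(K+1)}{a\epsilon}\right).$$
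Since $a=\Theta(\gamma+1/L)$ and $\ln(K+1)=\Theta(\log(2+\gamma L))$, the lower bound follows. ∎

**The Singular Vector case.** For Theorem 2 the sweeps are unnecessary. Take
$$K=1,\qquad\alpha=0,\qquad a=\max\{5\gamma,2500\epsilon\},\qquad\theta=3\sqrt{a\epsilon}.$$
Let $d$ be the largest power of two not exceeding $\min\{m/4,1/(800\theta^2)\}$. Let $p$ be the largest even integer not exceeding $1/(\theta\sqrt{200d})$. Then $p\ge2$, (2) holds, and $\theta=\Theta(\eta)$.

Consider two consecutive probes at the same satellite. They have opposite signs. While either is live,
$$\sigma_1^2\ge1+\lambda_1\begin{pmatrix}a&\theta\\\theta&0\end{pmatrix}\ge1+a+\frac{\theta^2}{2a}=1+a+4.5\epsilon.$$
In the average of the two matrices $AA^T$, the off-diagonal terms of (4) cancel. This average therefore has top eigenvalue $1+a$. So every unit vector $u$ has $\|u^TA\|^2\le1+a$ at one of the two steps. As $(1+\epsilon)^2(1+a)<1+a+4.5\epsilon$, the steps conflict.

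The number of disjoint such pairs is
$$Mdp/2=\Omega(m\sqrt d/\theta)=\Omega\big(\min\{m/\eta^2,m^{3/2}/\eta\}\big).\qquad∎$$

### 3.3 Discussion

The examples have $\operatorname{poly}(m/\epsilon)$ columns, and the gap and conflict inequalities have slack $\Omega(\epsilon)$. They therefore survive rounding to $O(\log(m/\epsilon))$ bits per entry. They also fit in a sliding window of polynomial length in which nothing expires. Thus no rule that keeps a valid number fixed on each block can guarantee $O(m/\epsilon)$ blocks, even for write-once streams with a small constant gap.

One might instead restrict the delays. Without a gap this does not help, as long as answers are required after every tuple.

**THEOREM 3.** *For $\gamma=0$, the lower bound of Theorem 1 holds even if every stream reports in column order and at most two consecutive columns are in progress at any step.*

PROOF. Take $m=r$. Let $d$ be the largest power of two not exceeding $\min\{m/3,(160\epsilon)^{-2}\}$. Put $x=80\epsilon\sqrt d\le1/2$ and $\delta=\sqrt{x/(16d)}$. Form $\lfloor m/(3d)\rfloor$ groups, each with $d$ reference streams $j$ and $d$ pairs of streams $(i,i')$. Write $e_i^\pm=(e_i\pm e_{i'})/\sqrt2$, and let $(s_{ij})$ be a Hadamard matrix of order $d$.

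Begin with all the columns $e_j$ and $e_i^+$. Then run $\lfloor1/(2x)\rfloor$ rounds. A round first appends all the columns $\sqrt x\,e_i^+$. Next, for each $j$ in turn, it opens two columns, in which stream $j$ reports $\sqrt{x/2}$ and $-\sqrt{x/2}$. Each pair in the group then sends four tuples: stream $i$ reports $s_{ij}\delta$ in both columns, and stream $i'$ reports $-s_{ij}\delta$ in both.

Between these quadruples, the open columns are $y\pm\sqrt{x/2}\,e_j$, with $y$ in the span of the $e_i^-$. They contribute $xe_je_j^T+2yy^T$ to $AA^T$, and $2\|y\|^2\le x/4$. A complete round adds $(x/4)I$ on the span of the $e_i^-$, and $xI$ on the span of the $e_j$ and $e_i^+$. So the rounds form a phase, and between quadruples in round $k$ we have $\sigma_1^2=1+kx\le3/2$.

After the first tuple of a quadruple, the test vector $(e_j+s_{ij}e_i^+)/\sqrt2$ gives
$$\sigma_1^2\ge1+kx+\delta\sqrt x/2=1+kx+10\epsilon.$$
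Each quadruple thus yields a conflict. There are $\Omega(md/x)=\Omega(mL/\epsilon)$ quadruples. ∎

## 4. THE TRIGGERSVD ALGORITHM

The algorithm in Figure 1 maintains three bounds on the drift of $\sigma_1$. It recomputes only when all three are too large. It calls an exact SVD of the current matrix; we do not address the separate matter of sketching that matrix.

```
Algorithm TriggerSVD(i, t, Δ) {
  /* σ, u, v and G = σ1 − σ2 come from the last SVD;
     the first nonzero tuple always triggers an SVD */
  update A, the row norm ρ[i] and the column norm κ[t]
  q += Δ²
  ℓ += |Δ| ρ[i] κ[t]
  w += |Δ u[i] v[t]|        /* v[t] = 0 for a new column */
  if min{ √q, 3ℓ/σ², w + q/(2G) } > εσ/2 {
    recompute σ, u, v, G
    q = ℓ = w = 0
  }
  report σ
}
```
**Figure 1: Algorithm TriggerSVD for the top singular value**

**The Singular Value case.** The three quantities in the test each bound $|\sigma_1(A)-\sigma|$, by the triangle inequality, Lemma 2 and Lemma 1, respectively. So the reported number is always valid.

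Fix an $(r,\gamma)$-phase. The algorithm is scale invariant, so assume the smallest $\sigma_1$ in the phase is 1. Throughout the phase, $\|A\|_F^2\le F:=2r$ and $\sigma_1-\sigma_2\ge g:=\gamma/2$. Even if $\rho_i,\kappa_t$ denote the norms at the end of the phase, Cauchy–Schwarz over the distinct positions gives
$$\sum\Delta^2\le F,\qquad\sum|\Delta|\rho_i\kappa_t\le F^{3/2}.\tag{5}$$

A *block* consists of the tuples after one SVD, up to and including the tuple that triggers the next. It *starts* at the step of the earlier SVD. All but at most one of the recomputations in the phase close a block that starts in the phase. Such a block ends with
$$q>\epsilon^2/4,\qquad\ell>\epsilon/6,\qquad w+q/(2g)>\epsilon/2.$$
By (5), there are $O(\min\{F/\epsilon^2,F^{3/2}/\epsilon\})=O(rL/\epsilon)$ blocks. This proves Theorem 1 when $\gamma L\le2$.

Suppose now that $\gamma L>2$. At most $2F/(\epsilon g)$ blocks have $q>\epsilon g/2$. Call the others *light*, and let $N$ be their number. Each has $w>\epsilon/4$. Let $B_b$ be the matrix of tuples in the light block starting at step $b$, and let $W_\tau=u_\tau v_\tau^T$ be formed from the top singular vectors of $A_\tau$. Then
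$$N\epsilon/4\le\sum_b\langle|B_b|,|W_b|\rangle.\tag{6}$$
We bound this sum by splitting the motion of $W_\tau$ into scales.

Put $f_k=g^24^{-k}$ and $f_*=\max\{\epsilon g,1/F\}$. Since $g>1/L$, we have $f_0\ge f_*$. Let $k^*$ be the largest $k$ with $f_k\ge f_*$. Then
$$k^*\le\log_4\min\{g/\epsilon,\ g^2F\}\le\log_2(\gamma L).$$
For $0\le k\le k^*$, partition the phase into *level-$k$ cells* by the value of $\lfloor\|A_\tau\|_F^2/f_k\rfloor$. These partitions are nested, and have three properties.

- There are at most $2F/f_k$ cells at level $k$.
- Within a cell, $A_\tau$ varies by at most $\sqrt{f_k}$ in Frobenius norm, by (1). So $W_\tau$ varies by at most $\sqrt{f_k}/g$, by Lemma 1.
- The light blocks starting in a cell have disjoint supports and total squared norm at most $f_k+\epsilon g/2\le2f_k$.

Let $\pi_k(b)$ be the first step of the level-$k$ cell containing $b$. Decompose
$$W_b=W_{\pi_0(b)}+\sum_{k=1}^{k^*}\big(W_{\pi_k(b)}-W_{\pi_{k-1}(b)}\big)+\big(W_b-W_{\pi_{k^*}(b)}\big).$$
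The term of level $k$, including $k=0$, depends only on the level-$k$ cell of $b$. Its Frobenius norm is at most $2\sqrt{f_k}/g$. By Cauchy–Schwarz within each cell, its total contribution to (6) is at most
$$\frac{2F}{f_k}\cdot\sqrt{2f_k}\cdot\frac{2\sqrt{f_k}}g\le\frac{6F}g.$$

It remains to bound the contribution $E$ of the last term. Write $f=f_{k^*}<4f_*$ and $c=\pi_{k^*}(b)$.

*Case $f_*=\epsilon g$.* Block $b$ contributes at most
$$2\|B_b\|_F\sqrt{\epsilon/g}\le\epsilon/8+8\|B_b\|_F^2/g.$$
So $E\le N\epsilon/8+8F/g$.

*Case $f_*=1/F$.* Put $T_\tau=W_\tau^T/\sigma_1(A_\tau)^2$, so that $W_\tau=A_\tau T_\tau A_\tau$. Then
$$W_b-W_c=A_b(T_b-T_c)A_b+(A_bT_cA_b-W_c).\tag{7}$$
Since $\sigma_1\ge1$ throughout,
$$\|T_b-T_c\|\le\sqrt f/g+2\sqrt f\le6/(g\sqrt F).$$
Entry $(i,t)$ of the first term of (7) is therefore at most $6\rho_i\kappa_t/(g\sqrt F)$ in absolute value. By (5), this term contributes at most $6F/g$.

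Let $\sigma,u,v$ be the top singular triple of $A_c$, and let $D=A_b-A_c$. The second term of (7) equals
$$(u+Dv/\sigma)(v+D^Tu/\sigma)^T-uv^T.$$
Let $c'$ be the last step of the cell and $C=|A_{c'}-A_c|$. The stream is write-once, so $|D|\le C$ entrywise. With $x=C|v|$ and $y=C^T|u|$, the second term is bounded entrywise in absolute value by
$$x|v|^T+|u|y^T+xy^T.$$
This matrix depends only on the cell, and has Frobenius norm at most $2\sqrt f+f\le3\sqrt f$. Its total contribution is at most $(2F/f)\sqrt{2f}\cdot3\sqrt f\le10F$. So $E\le16F/g$.

In both cases, (6) yields
$$N\epsilon/4\le6(k^*+1)F/g+N\epsilon/8+16F/g.$$
Hence $N=O\big(r\log(\gamma L)/(\gamma\epsilon)\big)$, which completes the proof of Theorem 1. ∎

**The Singular Vector case.** At each SVD, record $\sigma$, $u$, and
$$\hat\gamma=\min\{1/2,\ \sigma_1/\sigma_2-1\},\qquad\hat\eta=\sqrt{\epsilon(\epsilon+\hat\gamma)}.$$
Maintain $q=\sum\Delta^2$ and $\ell'=\sum|\Delta|\kappa_t$ over the tuples since then. By Lemma 2 and by expanding $(A+B)(A+B)^T$, the matrix $AA^T$ has moved in Frobenius norm by at most
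$$\delta=\min\{2\ell',\ 2\sigma\sqrt q+q\}.$$
Recompute when $\delta>\hat\eta\sigma^2/8$, and always report the latest $u$.

To check validity, apply Lemma 1 to $AA^T$ at the last SVD. Its gap is at least $\sigma^2(1-(1+\hat\gamma)^{-2})\ge\hat\gamma\sigma^2$. For the current matrix we get
$$\sigma_1(A)^2-\|u^TA\|^2\le\min\{2\delta,\ \delta^2/(2\hat\gamma\sigma^2)\}\le\epsilon\sigma^2/2.$$
The last inequality uses the first term if $\hat\gamma\le\epsilon$, and the second otherwise. Since $\|u^TA\|^2\ge\sigma^2-\delta\ge\sigma^2/2$, the vector $u$ is valid.

Normalize an $(m,\gamma)$-phase as before, with $F=2m$. Here $\hat\eta\ge\eta$, so each completed block has $q>(\eta/24)^2$ and $\ell'>\eta/16$. Over the phase,
$$\sum\Delta^2\le F,\qquad\sum|\Delta|\kappa_t\le\sqrt m\sum_t\kappa_t^2\le\sqrt m\,F.$$
There are thus $O(\min\{m/\eta^2,m^{3/2}/\eta\})$ blocks, which completes the proof of Theorem 2. ∎

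## 5. CONCLUSIONS

For write-once asynchronous streams and small $\epsilon,\gamma$, we have determined up to constant factors how often an approximate top singular value or vector must change in a phase. No algorithm that keeps its answer between SVD calls can make fewer calls in the worst case, and a few counters suffice to attain the bounds.

Theorem 1 has no analogue for the second singular value. If two streams of ones report alternately, $\sigma_2$ switches between zero and a positive value in every column after the first. We leave open whether the logarithm in Theorem 1 is still necessary when there is a gap and every stream reports in column order.
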